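# Causal effects from snapshots of two variables in linear jump-driven systems with feedback and hidden confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-sectional data often come from a dynamical system at equilibrium. The conditional independences on which Y structures rely generally fail in such data. This paper shows that causal effects can still be identified, from two variables at a time, despite feedback and hidden confounders. We consider stable linear systems with a finite but unknown number of variables, driven by independent Lévy noises. Either the jumps are bounded, or they have exponentially light tails and the eigenvalues of the drift satisfy a generic condition. Suppose that the noise of $X$ is non-Gaussian and that the drift of $X$ depends on $X$ itself. Then the joint distribution of $X$ and another variable $Z$ at one time determines whether $Z$ responds to an impulse at $X$ and, if it does, the whole response up to the unit of time. It therefore determines the effect of $X$ on $Z$ and whether $X$ is a direct cause of $Z$. Both variables may be measured with arbitrary independent additive errors, and faithfulness is not assumed. We also give a score that is pointwise consistent for the effect.

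## 1 Introduction

Inferring causes from observational data is hard when common causes may be hidden. Mani, Spirtes and Cooper (2006) showed that four variables can be enough. Under acyclicity and faithfulness, a Y structure $W_1\to X\leftarrow W_2,\ X\to Z$ shows that $X$ is an unconfounded cause of $Z$, whatever else the system contains. They proposed gene expression as an application and left the removal of acyclicity open.

Feedback is only part of the difficulty in that application. Each cell is measured once, so the data are snapshots of a process that fluctuates in time. Independence-based discovery extends to suitable cyclic structural equation models (Mooij & Claassen, 2020), but a snapshot need not satisfy such a model. For stationary diffusions, the graph entails only those conditional independences that follow from marginal independences (Boege et al., 2025). Thus a system wired as a Y does not in general display the Y pattern.

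Two lines of work come closest to ours.

The first studies stationary distributions of linear systems (Varando & Hansen, 2020). When every variable is observed, the drift can be recovered from the covariance for a known simple graph and known noise (Dettling et al., 2023). With non-Gaussian noise and a connected graph, it can be recovered generically, up to scale, from higher cumulants (Recke & Hansen, 2026). Van Seeventer and Salehkaleybar (2026) study when the sign of an effect is identifiable. Garcez Vicente and Salehkaleybar (2026) allow hidden variables and reciprocal interactions, and give graphical conditions under which the covariance identifies an effect.

The second studies static linear non-Gaussian models. These accommodate hidden variables, but in general they determine a confounded effect only up to a finite set of alternatives (Hoyer et al., 2008; Salehkaleybar et al., 2020).

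To our knowledge, the result given here is the first to identify causal effects from snapshots with no condition on the causal graph among distinct variables and no known bound on the number of hidden variables. It applies to stable linear systems with independent noises that satisfy the tail assumption of Section 2.4. The cause must have non-Gaussian noise and must regulate itself. The effect may be confounded, may pass through hidden mediators, and may lie on a feedback loop.

The proof rests on two features of such systems:

1. Only a jump in the noise of $X$ moves $X$ instantaneously. Every other disturbance reaches $X$ gradually.
2. The response to a jump is an analytic function of time, so its beginning determines all of it.

Section 2 describes the model and the assumptions. Section 3 explains why Y structures fail in snapshots and what replaces them. Section 4 contains the theorems and proofs, and Section 5 discusses their scope. The appendices describe the search and the score.

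## 2 Background

Sets of variables are written in bold and single variables in italics. A variable also serves as an index of vectors and matrices. A tilde marks the quantities of a second system that is being compared with the first.

### 2.1 Linear dynamical systems

A *system* on a finite set of variables $\mathbf V$ is the stationary solution of

$$dV(t)=M\,(V(t)-\mu)\,dt+dL(t). \tag{1}$$

The *drift matrix* $M$ is *stable*: its eigenvalues have negative real parts. The causal graph has an arc $X\to Z$, for $X\ne Z$, when $M_{ZX}\neq0$. It may contain cycles.

The coordinates $L_u$, $u\in\mathbf V$, are independent Lévy processes with mean zero. Thus $E e^{iyL_u(1)}=e^{\psi_u(y)}$, where

$$\psi_u(y)=-\tfrac12\sigma_u^2y^2+\int(e^{iyw}-1-iyw)\,\nu_u(dw).$$

The measure $\nu_u$ gives the rate of jumps of each size $w\ne0$.

We call $X$ *bursty* if $\nu_X\neq0$, which is the same as saying that its noise is not Gaussian. We call $X$ *self-regulating* if $M_{XX}\ne0$. Production in random bursts followed by degradation, a standard model of gene expression (Friedman et al., 2006), has both properties.

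### 2.2 Snapshots

A subset $\mathbf O\subseteq\mathbf V$ is measured, and the other variables are hidden. A *snapshot* records $X(0)+E_X$ for each $X\in\mathbf O$. The errors $E_X$ are independent of each other and of the system. Their distributions are arbitrary, and they may be zero. The data are independent snapshots. No unit is observed twice and there are no experiments.

### 2.3 Responses and causal effects

Fix distinct $X,Z\in\mathbf O$. A unit impulse at $u$ displaces them, after time $t$, by

$$f_u(t)=(e^{Mt})_{Xu},\qquad g_u(t)=(e^{Mt})_{Zu}.$$

These are exponential polynomials, and they decay exponentially together with all their derivatives. We write $f=f_X$ and $g=g_X$, and call $(f,g)$ the *response curve*. We have

$$f(0)=1,\qquad g(0)=0,\qquad f_u(0)=0\quad(u\neq X). \tag{2}$$

We say that $X$ *influences* $Z$ if $g\not\equiv0$. This implies a directed path from $X$ to $Z$.

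An intervention on $\mathbf S\subseteq\mathbf V$ holds those variables fixed and leaves the equations of $\mathbf R=\mathbf V\setminus\mathbf S$ unchanged (Sokol & Hansen, 2014). We say that $\mathbf S$ *can be held fixed* if $M_{\mathbf{RR}}$ is stable. The equilibrium mean of $\mathbf R$ is then an affine function of the imposed values. Its slope is the *effect*

$$-M_{\mathbf{RR}}^{-1}M_{\mathbf{RS}}=(M^{-1})_{\mathbf{RS}}\,\big[(M^{-1})_{\mathbf{SS}}\big]^{-1}. \tag{3}$$

The inverse on the right exists because $\det (M^{-1})_{\mathbf{SS}}=\det M_{\mathbf{RR}}/\det M$. Since $-M^{-1}=\int_0^\infty e^{Mt}dt$, the effect of $X$ on $Z$ is $\int_0^\infty g\big/\int_0^\infty f$.

Speeding up the whole system leaves its snapshots unchanged. The response curve can therefore be identified at best up to the unit of time. The effect does not depend on that unit.

### 2.4 The tail assumption

Call $M$ *non-resonant* if any two eigenvalues with the same real part are equal or complex conjugate. This holds whenever the causal graph is acyclic. For any fixed graph with free diagonal entries, it fails only on a set of Lebesgue measure zero.

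**Definition 1 (Admissible system).** A system is admissible if at least one of the following holds.

- (a) Every $\nu_u$ has bounded support.
- (b) $M$ is non-resonant, and $\int e^{\varepsilon|w|}w^2\,\nu_u(dw)<\infty$ for some $\varepsilon>0$ and every $u$.

Case (a) places no restriction on the stable matrix $M$. Case (b) covers, for example, exponentially distributed bursts.

### 2.5 The stationary distribution

The centered pair $(X(0)-\mu_X,\,Z(0)-\mu_Z)$ has characteristic function $e^{\psi}$, where

$$\psi(\xi,\zeta)=\sum_u\int_0^\infty\psi_u\big(\xi f_u(t)+\zeta g_u(t)\big)\,dt \tag{4}$$

(Sato & Yamazato, 1984). Its Lévy measure $N$ is given by

$$\int h\,dN=\sum_u\int_0^\infty\!\!\int h\big(wf_u(t),\,wg_u(t)\big)\,\nu_u(dw)\,dt. \tag{5}$$

## 3 Y structures and response curves

### 3.1 A Y structure in a snapshot

Let $W_1,W_2,X,Z$ have drifts $-W_1$, $-W_2$, $W_1+W_2-X$ and $X-Z$. Give each a Brownian noise with $\sigma^2=2$. The causal graph is a Y. The stationary covariances include

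$$\operatorname{cov}(W_1,X)=\tfrac12,\quad \operatorname{var}X=2,\quad \operatorname{cov}(W_1,Z)=\tfrac14,\quad \operatorname{cov}(X,Z)=\tfrac54 .$$

The covariance of $W_1$ and $Z$ given $X$ is $-1/16$, so the Y pattern is absent. The regression slope of $Z$ on $X$ is $5/8$, whereas the effect is $1$. Both discrepancies arise because $Z$ depends on the past of $X$, which the snapshot does not record.

### 3.2 The response curve in a snapshot

Equation 5 describes $N$ as a superposition of arcs in the $(x,z)$ plane, one for each variable $u$ and each jump size $w$. By (2), an arc that belongs to $X$ starts at the point $(w,0)$ of the horizontal axis. All other arcs start on the vertical axis.

Those other arcs may cover the same region, and they may cross or touch the horizontal axis. They cannot, however, start at a nonzero point of it. We will construct a functional of $N$ in which the two sides of every crossing or contact cancel, so that only starting points contribute. It yields enough information about $(f,g)$ at $t=0$ to determine the curve.

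Shocks private to a cause have been used before to find causal directions in static models (Gnecco et al., 2021). The analytic continuation of complex powers that we use is classical (Gelfand & Shilov, 1964).

## 4 Identification theorems

All systems in this section are admissible. Let $\chi$ be the characteristic function of the measured pair $(X(0)+E_X,\,Z(0)+E_Z)$, and put

$$\Psi(\xi,\zeta)=\psi(\xi,\zeta)-\psi(\xi,0)-\psi(0,\zeta).$$

**Lemma 1.** *The distribution of the measured pair determines $\Psi$ near the origin. This in turn determines the restriction of $N$ to $\{xz\ne0\}$.*

*Proof.* By independence of the errors,

$$\chi(\xi,\zeta)=\chi(\xi,0)\,\chi(0,\zeta)\,e^{\Psi(\xi,\zeta)}. \tag{6}$$

Near the origin $\chi$ does not vanish, and $\Psi$ is continuous with $\Psi(0,0)=0$. So (6) determines $\Psi$ there.

Differentiating (4) gives

$$\partial_\xi^2\partial_\zeta^2\Psi=\int x^2z^2e^{i(\xi x+\zeta z)}\,dN .$$

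The measure $x^2z^2N$ is finite and has an exponential moment, by Definition 1 and the exponential decay of $f_u$ and $g_u$. Its Fourier transform is therefore real analytic on $\mathbb R^2$ and is determined by its values near the origin. Hence $x^2z^2N$ is determined. □

For complex $s$, define

$$[y]^s=\begin{cases}y^s,&y>0,\\ e^{i\pi s}|y|^s,&y<0,\end{cases}$$

and put $[0]^s=0$ when $\operatorname{Re}s>0$. If $s$ is an integer and $y\neq0$, then $[y]^s=y^s$.

If $H$ is a smooth function times a meromorphic one, $\operatorname{res}H$ denotes the coefficient of $t^{-1}$ in its formal Laurent expansion at $t=0$. Call a function *rapidly decaying* if it and each of its derivatives are $O(e^{-Bt})$ for every $B$ as $t\to\infty$.

**Lemma 2.** *Let $v\not\equiv0$ be a real exponential polynomial whose exponents are eigenvalues of $M$, and let $d\ge0$ be its order of vanishing at $0$. Let $G(t,s)$ be jointly smooth for $t\ge0$ and entire in $s$. Suppose that either*

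- *(a) $G$ vanishes for all $t$ beyond some fixed bound, or*
- *(b) $M$ is non-resonant and $G$ decays rapidly in $t$, locally uniformly in $s$.*

*Then*

$$I(s)=\int_0^\infty G(t,s)\,[v(t)]^s\,dt\qquad(\operatorname{Re}s>0)$$

*extends meromorphically to $\mathbb C$. For each integer $j\geq1$, its residue at $s=-j$ is*

$$\frac1d\operatorname{res}\big(G(t,-j)\,v(t)^{-j}\big)$$

*if $d\ge1$, and is $0$ if $d=0$.*

*Proof.* Use a partition of unity in $t$ to split $G$ into finitely many pieces. Each piece has compact support free of zeros of $v$, or is supported in a small neighborhood of one zero, or, in case (b), is a tail supported in $(T,\infty)$ for a large $T$. Pieces of the first kind contribute entire functions.

*A piece near a zero.* Let $t_0$ be a zero of order $k$, and write $v(t_0+r)=r^kb(r)$ with $b$ nonvanishing. The part of the integral to the right of $t_0$ is

$$\int_0^1r^{ks}A(r,s)\,dr,\qquad A(r,s)=G(t_0+r,s)\,[b(r)]^s .$$

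Expand $A$ in a Taylor polynomial in $r$ with remainder. The term $A_l(s)r^l$ contributes $A_l(s)/(ks+l+1)$. The remainder contributes a function that is holomorphic on an arbitrarily large half-plane. So this part is meromorphic, and its residue at $-j$ is

$$\frac{A_{kj-1}(-j)}{k}=\frac1k\operatorname{res}H(r),\qquad H(r)=G(t_0+r,-j)\,v(t_0+r)^{-j}.$$

If $t_0>0$, the same calculation for the part to the left of $t_0$ gives

$$\tfrac1k\operatorname{res}H(-r)=-\tfrac1k\operatorname{res}H(r).$$

The two residues cancel. If $t_0=0$ there is no left part, and we obtain the stated value.

*The tail.* It remains to show that the tail contributes an entire function. By non-resonance, the dominant terms of $v$ come from one real exponent or one conjugate pair. Hence

$$v(t)=t^le^{-\alpha t}\big(C\cos(\omega t+\beta)+o(1)\big),$$

$$v'(t)=t^le^{-\alpha t}\big(-\alpha C\cos(\omega t+\beta)-\omega C\sin(\omega t+\beta)+o(1)\big),$$

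where $C\ne0$, and $\beta=0$ if $\omega=0$. The two trigonometric expressions have no common zero. So for $T$ large,

$$q:=v^2+v'^2\ge ce^{-2\alpha t}\quad\text{on }(T,\infty),$$

with $c>0$. In particular, $1/q$ and its derivatives grow at most exponentially there.

For a rapidly decaying $h$ supported in $(T,\infty)$, put $I_h(s)=\int h\,[v]^s\,dt$. For $\operatorname{Re}s>0$ we have

$$q\,[v]^s=v\,[v]^{s+1}+\frac{v'}{s+1}\,\frac{d}{dt}[v]^{s+1}.$$

Integration by parts gives

$$I_h(s)=I_{hv/q}(s+1)-\frac{I_{(hv'/q)'}(s+1)}{s+1}. \tag{7}$$

Both new weights are again rapidly decaying and supported in $(T,\infty)$.

One application of (7) continues every $I_h$ holomorphically to $\operatorname{Re}s>-1$. Dominated convergence as $s\downarrow0$ gives $I_h(0)=\int h$. Each further application extends the half-plane by one. No pole arises at $s=-1$, because

$$I_{(hv'/q)'}(0)=\int(hv'/q)'\,dt=0.$$

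So $I_h$ is entire. If $h$ depends holomorphically on a parameter, with locally uniform bounds, the continuation is jointly holomorphic. Setting that parameter equal to $s$ handles the tail of $G$. □

We now apply Lemma 2 to the Lévy measure. For a smooth function $\varphi$ with compact support in $\mathbb R\setminus\{0\}$, put

$$F_\varphi(s)=\int\varphi(x)\,[z/x]^s\,N(dx,dz)\qquad(\operatorname{Re}s>0).$$

The integrand vanishes on both axes. By Lemma 1, $F_\varphi$ is determined by the distribution of the measured pair.

Fix a smooth function $\eta$ that is $0$ on $[-1,1]$ and $1$ outside $[-2,2]$, and let

$$\varphi_{n,\varepsilon}(w)=w^n\,\eta(w/\varepsilon)\,\big(1-\eta(\varepsilon w)\big).$$

**Definition 2 (Burst coefficients).** For an integer $j\ge1$ and an even integer $n\ge2$, the burst coefficient of the ordered pair $(X,Z)$ is

$$J_{j,n}=\lim_{\varepsilon\downarrow0}\ \operatorname*{Res}_{s=-j}F_{\varphi_{n,\varepsilon}}(s).$$

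**Lemma 3.** *The burst coefficients exist. They all vanish if $X$ does not influence $Z$. Otherwise, let $d\geq 1$ be the order of vanishing of $g$ at $0$, and put $\theta=g/f$. Then*

$$J_{j,n}=\frac{c_n}{d}\,P_j(n),\qquad c_n=\int w^n\,\nu_X(dw),\qquad P_j(n)=\operatorname{res}\big(f^n\theta^{-j}\big). \tag{8}$$

*Proof.* Put $\Phi_u(y)=\int\varphi(wy)\,\nu_u(dw)$. Choose $\delta>0$ such that $\varphi$ vanishes on $[-\delta,\delta]$. The function $\Phi_u$ is smooth, and

$$|\Phi_u^{(k)}(y)|=\Big|\int w^k\varphi^{(k)}(wy)\,\nu_u(dw)\Big|\le C_k\int_{|w|\ge\delta/|y|}|w|^k\,\nu_u(dw).$$

The right side is $O(|y|^B)$ as $y\to0$, for every $B$. So $\Phi_u$ vanishes to infinite order at $0$. If the jumps are bounded, it vanishes on a neighborhood of $0$.

The jump size cancels in the ratio $z/x$. Equation 5 therefore gives

$$F_\varphi(s)=\sum_u\sum_{\pm}\int_0^\infty G_u^\pm(t,s)\,[\pm g_u(t)]^s\,dt,$$

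where

$$G_u^\pm(t,s)=\Phi_u(f_u(t))\,|f_u(t)|^{-s}\,\mathbf 1\{\pm f_u(t)>0\}.$$

Since $\Phi_u$ vanishes to infinite order at $0$, each $G_u^\pm$ is smooth in $t$ and entire in $s$. Since $f_u$ decays exponentially, $G_u^\pm$ decays rapidly, locally uniformly in $s$. With bounded jumps it vanishes for large $t$. Terms with $g_u\equiv0$ are zero, and Lemma 2 applies to all the others.

For $u\neq X$ we have $f_u(0)=0$. Then $G_u^\pm$ vanishes to infinite order at $t=0$ and contributes no residue. For $u=X$ we have $f(0)=1$, so $G_X^-$ vanishes near $t=0$. Hence the residue of $F_\varphi$ at $-j$ is zero if $g\equiv0$, and otherwise equals

$$\frac1d\operatorname{res}\big(\Phi_X(f(t))\,\theta(t)^{-j}\big). \tag{9}$$

Expression (9) is a fixed linear combination of the finitely many numbers

$$\Phi_X^{(k)}(1)=\int w^k\varphi^{(k)}(w)\,\nu_X(dw),\qquad k<dj.$$

Take $\varphi=\varphi_{n,\varepsilon}$. The integrand is bounded by a constant times $|w|^n$, uniformly in $\varepsilon$, and it converges to $n(n-1)\cdots(n-k+1)\,w^n$. So $\Phi_X^{(k)}(1)$ converges to the $k$th derivative of $c_ny^n$ at $y=1$. Substituting this in (9) gives (8). □

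The other variables have disappeared from (8), whatever their number and connections. What remains is the unknown factor $c_n$. The next lemma removes it.

**Lemma 4.** *Let $f$ and $\theta$ be real analytic near $0$, with $f(0)=1$ and $f'(0)\neq0$, and let $\theta$ vanish at $0$ to a finite order $d\ge1$. Then $P_j(n)=\operatorname{res}(f^n\theta^{-j})$ is a polynomial in $n$ of degree $dj-1$.*

*Let $(\tilde f,\tilde\theta)$ be a second such pair, and suppose that*

$$P_j\tilde P_1=\tilde P_jP_1\quad\text{for all }j\ge1. \tag{10}$$

*Then there is a real $\kappa\neq0$ such that $\tilde f(t)=f(\kappa t)$ and $\tilde\theta(t)=\theta(\kappa t)$ near $0$.*

*Proof.* Use $\tau=\log f(t)$ as a local coordinate. Regard $t$ and $\theta$ as functions of $\tau$, and put $h=dt/d\tau$, so that $h(0)\ne0$. Do the same for the second pair, using $\tau=\log\tilde f(\tilde t)$. Residues are invariant under a change of coordinate, so

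$$P_j(n)=\operatorname*{Res}_{\tau=0}\ e^{n\tau}\theta^{-j}h .$$

If a meromorphic function $H$ has principal part $\sum_l a_l\tau^{-l-1}$, then

$$\operatorname{Res}\,e^{n\tau}H=\sum_la_l\,n^l/l!\,.$$

This proves the claim about degrees. It also shows that this polynomial is zero only if $H$ has no pole. Comparing degrees in (10) for $j=2$ gives $\tilde d=d$.

Write $D=d/d\tau$. A derivative has no residue, so multiplying $\operatorname{Res}\,e^{n\tau}H$ by $n$ amounts to replacing $H$ by $-DH$. Thus (10) says that

$$\tilde P_1(-D)\big(\theta^{-j}h\big)-P_1(-D)\big(\tilde\theta^{-j}\tilde h\big)\quad\text{has no pole at }0. \tag{11}$$

Define

$$B_j=\tau^{d-1}\,\tilde P_1\!\big(-D+j\theta'/\theta\big)\,h,\qquad \tilde B_j=\tau^{d-1}\,P_1\!\big(-D+j\tilde\theta'/\tilde\theta\big)\,\tilde h .$$

These are polynomials in $j$ of degree $d-1$. Their coefficients are holomorphic on a fixed disc around $0$, because each application of the operator in parentheses raises the order of a pole by at most one. If $p$ and $\tilde p$ are the leading coefficients of $P_1$ and $\tilde P_1$, the leading coefficients of $B_j$ and $\tilde B_j$ in $j$ are

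$$\tilde p\,(\tau\theta'/\theta)^{d-1}h\qquad\text{and}\qquad p\,(\tau\tilde\theta'/\tilde\theta)^{d-1}\tilde h. \tag{12}$$

Neither vanishes at $\tau=0$.

Let $\rho=\theta/\tilde\theta$, which is holomorphic and nonzero near $0$. Multiplying (11) by $\tau^{d-1}\theta^j$ gives

$$B_j-\rho^j\tilde B_j=O(\tau^{dj}). \tag{13}$$

We use the following fact twice. If $Q(j)=r^j\tilde Q(j)$ for all $j\ge1$, with $Q$ and $\tilde Q$ nonzero polynomials, then $r=1$. This follows by taking ratios of consecutive values and letting $j\to\infty$.

Evaluating (13) at $\tau=0$ gives $\rho(0)=1$. Consequently, for each fixed $k$, the coefficient of $\tau^k$ in $B_j-\rho^j\tilde B_j$ is a polynomial in $j$. By (13) it vanishes for all $j>k/d$, so it vanishes for every $j$. Thus $B_j=\rho^j\tilde B_j$ on the disc, for every $j$.

Applying the same fact at each small $\tau$ gives $\rho\equiv1$. So $\theta=\tilde\theta$ as functions of $\tau$, and $B_j=\tilde B_j$. Equating the leading coefficients (12) gives $\tilde ph=p\tilde h$. Therefore $t(\tau)=\kappa\,\tilde t(\tau)$ with $\kappa=p/\tilde p$, which is the assertion. □

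**Theorem 1.** *In an admissible system, if some burst coefficient of $(X,Z)$ is nonzero, then $X$ is bursty and influences $Z$. Conversely, if $X$ is bursty, is self-regulating and influences $Z$, then some burst coefficient is nonzero.*

*Proof.* The first statement follows from Lemma 3. For the second, $c_n>0$ for every even $n\ge2$, and $f'(0)=M_{XX}\neq0$. By Lemma 4, $P_1$ is a nonzero polynomial, so $J_{1,n}\neq0$ for some even $n$. □

A nonzero burst coefficient thus plays the part of a Y structure. It is a property of a small marginal distribution that no admissible system can produce unless $X$ causes $Z$. The main theorem shows that the coefficients also measure the effect.

**Theorem 2.** *Suppose that two admissible systems give the same distribution to the measured pair $(X,Z)$. They may have different hidden variables and different measurement errors. Suppose that $X$ is self-regulating in both.*

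1. *If $X$ is bursty and influences $Z$ in the first system, then the same is true in the second, and there is a $\kappa>0$ such that*
$$\tilde f(t)=f(\kappa t),\qquad\tilde g(t)=g(\kappa t)\qquad\text{for all }t.$$
2. *If $X$ is bursty in both and does not influence $Z$ in the first system, then it does not influence $Z$ in the second.*

*The same conclusions hold if the two systems merely have the same $\Psi$ near the origin.*

*Proof.* By Lemma 1 the two systems have the same burst coefficients. Theorem 1 then gives statement 2 and the first assertion of statement 1.

In the setting of statement 1, Lemma 3 gives

$$\frac{c_n}{d}\,P_j(n)=\frac{\tilde c_n}{\tilde d}\,\tilde P_j(n),\qquad c_n,\tilde c_n>0,$$

for all $j\ge1$ and all even $n\ge2$. Hence (10) holds at every such $n$, and therefore holds as an identity of polynomials.

By Lemma 4, $\tilde f(t)=f(\kappa t)$ and $\tilde g(t)=g(\kappa t)$ near $0$ for some real $\kappa\neq0$. Both sides are entire, so the equalities hold for all $t$. The exponents of $\tilde f$ are then $\kappa$ times those of $f$. Both sets have negative real parts, so $\kappa>0$. □

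As an example, suppose that $X$ is bursty, that $M_{XX}=-\lambda$, $M_{ZZ}=-\gamma$ and $M_{ZX}=a\ne0$, and that $Z$ is the only descendant of $X$ and is not its ancestor. Hidden variables may act on both in any admissible way. Then

$$f(t)=e^{-\lambda t},\qquad \theta(t)=at-\tfrac12a(\gamma-\lambda)t^2+O(t^3),$$

and (8) gives

$$\frac{J_{2,n}}{J_{1,n}}=\frac{\gamma-(n+1)\lambda}{a}.$$

This is an affine function of $n$. Its extrapolation to $n=-1$ is $\gamma/a$, the reciprocal of the effect. Four burst coefficients thus give the effect in this case, however strong the confounding.

**Theorem 3.** *Suppose that two admissible systems give the same distribution to every pair of measured variables. Let $\mathbf S\subseteq\mathbf O$ consist of variables that are bursty and self-regulating in both.*

1. *For $X\in\mathbf S$ and $Z\in\mathbf O\setminus\{X\}$, the ratio $M_{ZX}/|M_{XX}|$ is the same in both systems. In particular, if $\mathbf S=\mathbf O$, the two causal graphs have the same arcs among the measured variables, with the same signs.*
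2. *If $\mathbf S$ can be held fixed in both systems, then its effect on $\mathbf O\setminus\mathbf S$ is the same in both.*

*Proof.* We have $f'(0)=M_{XX}$ and $g'(0)=M_{ZX}$. So statement 1 follows from Theorem 2.

For statement 2, fix $X\in\mathbf S$ and compare the columns $(M^{-1})_{\mathbf OX}$ and $(\tilde M^{-1})_{\mathbf OX}$.

Suppose first that $X$ influences some measured variable. The constant of Theorem 2 is $\kappa=\tilde M_{XX}/M_{XX}$, which is the same for every measured $Z$ that $X$ influences. The remaining entries are zero in both columns. Integrating the response curves shows that the second column is $1/\kappa$ times the first.

Suppose next that $X$ influences no measured variable. Then both columns are multiples of the coordinate vector of $X$. Both are nonzero, because $(M^{-1})_{\mathbf{SS}}$ and $(\tilde M^{-1})_{\mathbf{SS}}$ are invertible.

In either case the two columns are proportional. So

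$$(\tilde M^{-1})_{\mathbf{OS}}=(M^{-1})_{\mathbf{OS}}\,\Lambda$$

for an invertible diagonal matrix $\Lambda$, and $\Lambda$ cancels in (3). □

The arcs in statement 1 are direct relative to all variables, including the hidden ones. Thus the data distinguish a direct cause from one that acts only through a hidden mediator.

These identification results lead to a procedure that is correct in the large sample limit.

**Theorem 4.** *Suppose that the data are $m$ independent snapshots of an admissible system in which $X$ is bursty, is self-regulating and can be held fixed. Let $\hat\vartheta_m$ be any system that minimizes the score of Appendix B for the pair $(X,Z)$. With probability 1:*

1. *the value of $\int_0^\infty g\big/\int_0^\infty f$ in $\hat\vartheta_m$ converges to the true effect of $X$ on $Z$;*
2. *for all large $m$, $X$ influences $Z$ in $\hat\vartheta_m$ if and only if it does so in the true system.*

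The proof is in Appendix B. The last result shows that the two assumptions on the noise of $X$ cannot be dropped, and that the convergence cannot be uniform.

**Proposition 1.**

1. *If $X$ need not be bursty, the effect is not identifiable.*
2. *If $X$ may share its noise with a hidden variable, the effect is not identifiable.*
3. *Given an admissible system and a real number $\beta$, there are admissible systems in which $X$ is bursty, is self-regulating and has effect $\beta$ on $Z$, and whose distributions of $(X,Z)$ converge weakly to that of the given system.*

*Proof.* For statement 1, take

$$dX=-X\,dt+\sqrt2\,dB_1,\qquad dZ=(X-Z)\,dt+dB_2,$$

with independent Brownian motions. The snapshot is Gaussian with unit variances and covariance $1/2$. Exchanging the roles of $X$ and $Z$ preserves this distribution and changes the effect from $1$ to $0$.

For statement 2, drive $X$ in the first of these systems by any noise $L_X$. Add a hidden variable with $dH=-H\,dt+dL_X$, and let $Z$ respond to $H$ instead of $X$. Since $H=X$, the snapshot is unchanged, but the effect is now $0$.

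For statement 3, hide the given system and rename its two variables $X^\circ$ and $Z^\circ$. Add

$$dX=k(X^\circ-X)\,dt+k^{-1}dL',\qquad dZ=k\big(Z^\circ-Z+\beta(X-X^\circ)\big)\,dt,$$

where $L'$ is an independent compensated Poisson process. The only new eigenvalue is $-k$, so the system is admissible for large $k$. Its effect is $\beta$. By mean-square continuity of the given system, $X-X^\circ$ and then $Z-Z^\circ$ tend to zero in mean square as $k\to\infty$. □

If the measurement errors have densities, the measured pairs in statement 3 converge in total variation. No estimator of the effect can then be uniformly consistent over the class. The same limitation holds for Y structures (Robins et al., 2003).

## 5 Discussion

A Y structure identifies an effect by showing that it is unconfounded. In an admissible system, the effect of a bursty, self-regulating variable is identified whether or not it is confounded. The argument is local and uses two variables. It needs neither acyclicity nor faithfulness, and it tolerates independent additive measurement error. With bounded jumps, it holds for every stable drift matrix with $M_{XX}\ne0$.

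The dynamics are what make this possible. In a static linear model, a hidden confounder and the noise of $X$ enter $X$ in the same way, so their roles can be exchanged. In (1), a confounder can act on $X$ only through the drift, and the stationary distribution records the difference.

These gains have a price. The results concern linear systems in continuous time, and they do not cover the discrete Bayesian networks studied by Mani et al. (2006). Theorem 4 gives no rate of convergence, and we have not shown that its score can be minimized efficiently. The burst coefficients are fine features of a distribution, and Proposition 1 indicates that they will be hard to estimate when confounders are much faster than the measured variables. Natural next steps are to obtain rates under bounds on the speed and number of hidden variables, and to treat nonlinear drift.

## A Appendix: Search

The search visits each ordered pair $(X,Z)$ of measured variables and minimizes the score below using those two columns of the data. There are $|\mathbf O|(|\mathbf O|-1)$ such problems. They can be solved separately, and different pairs may come from different samples of the same system.

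Joint effects follow from the pairwise ones. Let $T_{ZX}$ be the effect of $X$ on $Z$, and put $T_{XX}=1$. Suppose that $\mathbf S$ and each of its members can be held fixed. Then (3) shows that the effect of $\mathbf S$ on a measured $Z\notin\mathbf S$ is $T_{Z\mathbf S}\,T_{\mathbf{SS}}^{-1}$.

## B Appendix: Scoring measure

The score adds a complexity penalty to a measure of fit. The penalty enumerates compact classes of systems, a device familiar from the theory of consistent tests (Dembo & Peres, 1994).

Describe the noise of $u$ by the finite measure $\pi_u=\sigma_u^2\delta_0+w^2\nu_u(dw)$, with the topology of weak convergence. The mean $\mu$ does not enter $\Psi$, so we omit it. For an integer $k\ge 2$, let $\mathcal K_k$ consist of the systems with at most $k$ variables that satisfy all of the following.

- $\|M\|\le k$, and every eigenvalue has real part at most $-1/k$.
- $|M_{XX}|\ge1/k$ and $|(M^{-1})_{XX}|\ge1/k$.
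- $\int e^{|w|/k}\,d\pi_u\le k$ for every $u$, and $\int w^2\,d\pi_X\ge1/k$.
- Either every $\pi_u$ is supported in $[-k,k]$, or any two eigenvalues are equal, are conjugate, or have real parts at least $1/k$ apart.
- Either $g\equiv0$, or $|(M^l)_{ZX}|\ge1/k$ for some $1\le l\le k$.

These classes increase with $k$. Their members are admissible, with $X$ bursty and self-regulating. Every system that satisfies the hypotheses of Theorem 4 belongs to one of them.

Each $\mathcal K_k$ is compact. The exponential bound makes the measures $\pi_u$ tight and their second moments continuous, and all the conditions are closed. On $\mathcal K_k$, the ratio

$$\int_0^\infty g\Big/\int_0^\infty f=\frac{(M^{-1})_{ZX}}{(M^{-1})_{XX}}$$

is continuous. The set where $g\equiv0$ is both open and closed in $\mathcal K_k$.

The function $\Psi_\vartheta(\xi,\zeta)$ is continuous on $\mathcal K_k\times[-1,1]^2$. Indeed,

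$$\psi_u(y)=\int(e^{iyw}-1-iyw)\,w^{-2}\,d\pi_u$$

is jointly continuous in $(y,\pi_u)$ and is bounded in modulus by $ky^2/2$. Also $e^{Mt}$ decays exponentially, uniformly on $\mathcal K_k$. So dominated convergence applies in (4).

Let $\hat\chi$ be the empirical characteristic function of the measured pair, and let $k(\vartheta)$ be the least $k$ with $\vartheta\in\mathcal K_k$. Define

$$\Delta_m(\vartheta)=\int_{[-1,1]^2}\Big|\hat\chi(\xi,\zeta)-\hat\chi(\xi,0)\,\hat\chi(0,\zeta)\,e^{\Psi_\vartheta(\xi,\zeta)}\Big|\,d\xi\,d\zeta,$$

$$\operatorname{Score}(\vartheta)=\Delta_m(\vartheta)+k(\vartheta)\,m^{-1/4}.$$

Lower scores are better. A minimizer exists, because the score is lower semicontinuous and has compact sublevel sets. The measurement errors do not have to be modeled.

*Proof of Theorem 4.* Define $\Delta$ in the same way as $\Delta_m$, with $\chi$ in place of $\hat\chi$. Let $e_m$ be the sum of the integrals of $|\hat\chi-\chi|$ over the square and over its two coordinate axes. On $\mathcal K_k$ we have

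$$|\Delta_m-\Delta|\le C_k\,e_m$$

for a constant $C_k$.

Each value of $\hat\chi$ is an average of bounded independent variables, so $Ee_m^6=O(m^{-3})$. Markov's inequality and the Borel–Cantelli lemma give $e_m=o(m^{-1/4})$ with probability 1.

Let the true system $\vartheta_0$ lie in $\mathcal K_{k_0}$. By (6), $\Delta(\vartheta_0)=0$. Hence, for all large $m$,

$$\operatorname{Score}(\hat\vartheta_m)\le\operatorname{Score}(\vartheta_0)<(k_0+1)\,m^{-1/4}.$$

It follows that $\hat\vartheta_m\in\mathcal K_{k_0}$ for all large $m$, and that $\Delta(\hat\vartheta_m)\to0$.

Every limit point $\vartheta$ of this sequence therefore has $\Delta(\vartheta)=0$. By continuity and (6), $\Psi_\vartheta=\Psi_{\vartheta_0}$ near the origin. By Theorem 2, $\vartheta$ and $\vartheta_0$ have the same ratio $\int g/\int f$ and agree on whether $X$ influences $Z$. The first feature is continuous on the compact set $\mathcal K_{k_0}$ and the second is locally constant there. Both conclusions follow. □
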